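# The exact price of minimaxity in the estimation of many normal precisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precisions of k normal populations are estimated under squared loss from chi-square statistics with bounded degrees of freedom, each at least five. We ask how small the risk can be for an estimator that is nowhere worse than the best usual estimator. The least risk at an arbitrary parameter point is determined up to factors free of k and of the point. When each precision is small relative to the norm of the precision vector, asymptotically exact formulas are obtained for a point, for a ray, and for independent priors of bounded relative range. Their constant is the value of a one-sample variational problem. With n degrees of freedom in every sample, the best relative risk at a given point with equal precisions is of order $k^{-(n-4)/4}$. As $k\to\infty$, minimax estimators can be as efficient as the pooled estimator under equal variances if and only if $n\ge9$.

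*Key words and phrases:* chi-square identity, constrained risk inequality, expansion estimator, minimaxity, pooled estimator, restricted Bayes estimation, simultaneous estimation.

## 1 Introduction

Let $s_1,\dots,s_k$ be independent with $\eta_is_i\sim\chi^2_{n_i}$, where $\eta_i=\sigma_i^{-2}$ is unknown and the $n_i$ are integers with $5\le n_i\le\bar n$. An estimator $\delta$ of $\eta=(\eta_1,\dots,\eta_k)^\top$ has risk $R(\delta,\eta)=E_\eta\|\delta-\eta\|^2$. With $m_i=n_i-4$, the best usual estimator and its risk are

$$\delta^{BU}=(m_1/s_1,\dots,m_k/s_k)^\top,\qquad R(\delta^{BU},\eta)=\sum_i\frac{2\eta_i^2}{n_i-2}.$$

Following Tsukuma and Kubokawa (2009), we call $\delta$ *minimax* if $R(\delta,\eta)\le R(\delta^{BU},\eta)$ for all $\eta\in(0,\infty)^k$. The class of such estimators is denoted by $\mathcal M$.

Berger (1980) and DasGupta (1986) improved the standard estimators of gamma scale parameters and their reciprocals by solving differential inequalities. Tsukuma and Kubokawa (2009) found James–Stein type, empirical Bayes and hierarchical Bayes members of $\mathcal M$ for $k\ge2$. These are expansion estimators, meaning that $\delta_i\ge m_i/s_i$. Any expansion estimator satisfies

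$$R(\delta,\eta)\ge\sum_i\eta_i^2\,E(m_i/\chi^2_{n_i}-1)_+^2,$$

so it retains a fixed fraction of the risk of $\delta^{BU}$ however large k is. In the related problem of gamma prediction, Li and Komaki (2026) obtained minimax shrinkage toward a prescribed point. These works construct improvements. To our knowledge, the size of the largest possible improvement on $\delta^{BU}$ has not been determined.

This question is an instance of the restricted Bayes problem of Hodges and Lehmann (1952). For normal means, see Efron and Morris (1971), Berger (1982), Bickel (1983), Tan (2015) and Koenker and Gu (2026). Our first answer for precisions is that, for every k and every $\eta$,

$$\inf_{\delta\in\mathcal M}\frac{R(\delta,\eta)}{R(\delta^{BU},\eta)}\asymp\sum_{i=1}^k\Big(\frac{\eta_i}{\|\eta\|}\Big)^{n_i/2},\tag{1.1}$$

with constants depending only on $\bar n$.

We also obtain exact asymptotics, which are simplest when $n_i=n$ is fixed and $k\to\infty$. Let the $\eta_i$ be i.i.d. from a fixed prior with compact support in $(0,\infty)$, and let $D$ be the saving per coordinate of the Bayes estimator over $\delta^{BU}$. Then the least Bayes risk in $\mathcal M$ exceeds the unrestricted Bayes risk by

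$$(1+o(1))\,\kappa_n\,E[\eta_1^{n/2}]\,D^{1-n/4}\,k^{2-n/4},\tag{1.2}$$

where $\kappa_n\in(0,\infty)$ is defined in (2.2). A similar formula holds for the excess over the pooled estimator when the variances are equal but unknown. In both problems the excess vanishes for $n\ge9$, has a positive limit for $n=8$, and diverges for $n=5,6,7$.

The exponent can be explained as follows. Samples with precision one yield a total saving of order k, and a single badly estimated precision of order $\sqrt k$ can cancel it. Hence a minimax $\delta_i$ must be of order $\sqrt k$ when $s_i$ is of order $k^{-1/2}$. If in fact $\eta_i=1$, this event has probability of order $k^{-n/4}$ and costs a loss of order k, in each of the k coordinates. The main work is to show that nothing more has to be paid for minimaxity on the whole parameter space.

Section 2 derives the lower bounds from a one-sample problem. Section 3 constructs minimax estimators that attain them. Section 4 collects the resulting theorems and gives the threshold at eight degrees of freedom.

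## 2 Lower bounds for minimax estimators

For $g=(g_1,\dots,g_k)^\top$, put

$$\mathcal D_ig=4g_i/s_i+4\,\partial g_i/\partial s_i-g_i^2,\qquad \mathcal Dg=\sum_i\mathcal D_ig.$$

Suppose that each $g_i$ is locally absolutely continuous in $s_i$ and that $E_\eta[g_i^2+|\partial g_i/\partial s_i|]<\infty$. The chi-square identity then gives

$$R(\delta^{BU},\eta)-R(\delta^{BU}+g,\eta)=E_\eta[\mathcal Dg];\tag{2.1}$$

see Section 2.1 of Tsukuma and Kubokawa (2009). Note also that $\mathcal M$ is closed under the rescalings $\delta(s)\mapsto\lambda\delta(\lambda s)$, $\lambda>0$.

### 2.1 A constrained problem in one sample

A variable $s\sim\chi_n^2/\eta$ has density $\eta^{n/2}e^{-\eta s/2}w_n(s)$, where $w_n(s)=s^{n/2-1}/\{2^{n/2}\Gamma(n/2)\}$. Let $\rho_n(d,\eta)=E_\eta(d(s)-\eta)^2$. For $a>0$, let $\mathcal C_n(a)$ be the class of rules $d$ such that

$$\rho_n(d,\eta)\le\frac{2\eta^2}{n-2}+a\quad\text{for all }\eta>0.$$

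Define

$$J_n(d)=\int_0^\infty d(s)^2w_n(s)\,ds,\qquad \kappa_n=\inf_{d\in\mathcal C_n(1)}J_n(d).\tag{2.2}$$

**Lemma 2.1** *Let $n\ge5$.*

*(i) The infimum of $J_n$ over $\mathcal C_n(a)$ is $\kappa_na^{1-n/4}$.*

*(ii) If $d\in\mathcal C_n(a)$, then $d(s)I(s\le M)$ belongs to $\mathcal C_n(a+n(n+2)/M^2)$. The infimum in (2.2) may be restricted to rules with bounded support.*

*(iii) $0<\kappa_n<\infty$, and $1/81\le\kappa_8\le4/3$.*

**Proof.** The map $d(s)\mapsto\sqrt a\,d(\sqrt a\,s)$ sends $\mathcal C_n(1)$ onto $\mathcal C_n(a)$ and multiplies $J_n$ by $a^{1-n/4}$. This proves (i).

Truncation raises the risk by at most $\eta^2P_\eta(s>M)\le n(n+2)/M^2$. Truncating, rescaling as in (i), and letting $M\to\infty$ proves (ii).

For $d\in\mathcal C_n(1)$, the triangle inequality at $\eta=3$ gives

$$3^{n/2}J_n(d)\ge E_3[d^2]\ge\big\{3-\sqrt{1+18/(n-2)}\big\}^2>0.$$

In the other direction, take $d(s)=\{(n-4)/s-s/(n+4)\}_+$ and $g=d-(n-4)/s$. Then $\mathcal Dg$ equals $-8/(n+4)-s^2/(n+4)^2$ for $s^2<n^2-16$, and $-(n-4)^2/s^2$ for $s^2>n^2-16$. Thus $\mathcal Dg\ge-1$, and $d\in\mathcal C_n(1)$ by (2.1). Finally, $J_n(d)<\infty$ and $J_8(d)=4/3$. ∎

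### 2.2 Bayes and pooled estimators as targets

Fix $h\in(0,1]$. Let $\tau\in(0,\infty)^k$ satisfy $\|\tau\|=1$, and put $\mu=\max_i\tau_i$ and $N=\sum_in_i$. Then $N\ge5\mu^{-2}$.

Let $\Pi$ be a prior under which the $\eta_i$ are independent and $h\tau_i\le\eta_i\le\tau_i$. The symbols $E$ and $P$ without subscripts refer to the joint law of $(\eta,s)$ under $\Pi$, and $r(\Pi,\delta)$ denotes the Bayes risk. The Bayes estimator $\delta^\Pi$ has coordinates $b_i(s_i)=E[\eta_i\mid s_i]$. Define

$$B=r(\Pi,\delta^{BU})-r(\Pi,\delta^\Pi),\qquad \nu_i=E[\eta_i^{n_i/2}],\qquad \Lambda=\sum_i\kappa_{n_i}B^{1-n_i/4}\nu_i.\tag{2.3}$$

The letters $c$ and $C$ stand for positive constants depending only on $\bar n$ and $h$. The symbols $o$ and $O$ refer to $\mu\to0$ and are uniform in $k$, $i$, the $n_i$, $\tau$ and $\Pi$.

We have

$$B=\sum_iE(m_i/s_i-b_i)^2\ge\sum_i\tau_i^2E(hm_i/\chi^2_{n_i}-1)_+^2.$$

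Consequently, with $\Phi=\sum_i\nu_i$,

$$c\le B\le2/3,\qquad c\Phi\le\Lambda\le C\Phi,\qquad c\mu^{\bar n/2}\le\Phi\le\mu^{1/2}.\tag{2.4}$$

The marginal density $f_i$ of $s_i$ satisfies

$$e^{-\mu s/2}\nu_iw_{n_i}(s)\le f_i(s)\le\nu_iw_{n_i}(s).\tag{2.5}$$

We treat two target estimators $\delta^*$ together.

**Case I (Bayes estimator).** Put $t=t_i=1$ and $\delta^*=\delta^\Pi$.

**Case II (pooled estimator).** Let $\Pi$ be the point mass at $\tau$, so that $b_i\equiv\tau_i$. Put

$$t=\frac{N-4}{\sum_j\tau_js_j},\qquad t_i=\frac{N-4}{\sum_{j\ne i}\tau_js_j},\qquad\delta^*=\delta^P=t\tau.$$

This is the best usual estimator in the submodel $\eta=\lambda\tau$ with $\lambda$ unknown.

In both cases $\delta_i^*=tb_i$, $t\le t_i$, and $t_i$ does not involve $s_i$. The quantity to be minimized over $\mathcal M$ is

$$\Delta(\delta)=E\|\delta-\delta^*\|^2.$$

### 2.3 Reduction to one sample

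**Proposition 2.1** *Let $\delta\in\mathcal M$.*

*(i) $R(\delta,\tau)\ge\sum_i(\tau_i/12)^{n_i/2}$.*

*(ii) In Cases I and II, $\Delta(\delta)\ge(1-o(1))\Lambda$, uniformly in $\delta$.*

**Proof.** Let $d_i(s_i)=E[\delta_i\mid s_i]$. Fix an arbitrary $\eta_i>0$, and integrate the inequality $R(\delta,\eta)\le R(\delta^{BU},\eta)$ over the prior of the other precisions. Since $s_i$ is independent of the other samples and their parameters, the other coordinates together save at most $B$. By Jensen's inequality, coordinate $i$ has risk at least $\rho_{n_i}(d_i,\eta_i)$. Therefore

$$d_i\in\mathcal C_{n_i}(B).\tag{2.6}$$

For (i), take $\Pi$ to be the point mass at $\tau$. We use a two-point argument in the manner of Brown and Low (1996). The density at $\eta_i=\tau_i$ is at least $(\tau_i/12)^{n_i/2}$ times the density at $\eta_i=12$. By (2.6),

$$\{E_{12}(d_i-\tau_i)^2\}^{1/2}\ge11-(96+2/3)^{1/2}>1.$$

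Hence $E_\tau(\delta_i-\tau_i)^2\ge\rho_{n_i}(d_i,\tau_i)\ge(\tau_i/12)^{n_i/2}$.

For (ii), note that $0\le E[\delta_i^*\mid s_i]\le2\mu$ for small $\mu$. In Case II this follows from $E[t_i]=(N-4)/(N-n_i-2)$. Write $n=n_i$ and fix $M>0$. Jensen's inequality, (2.5), (2.6) and Lemma 2.1 give

$$E(\delta_i-\delta_i^*)^2\ge\nu_ie^{-\mu M/2}\Big[\Big\{\kappa_n\Big(B+\frac{n(n+2)}{M^2}\Big)^{1-n/4}\Big\}^{1/2}-2\mu\Big(\int_0^Mw_n\Big)^{1/2}\Big]_+^2.$$

Sum over $i$, let $\mu\to0$, and then let $M\to\infty$. ∎

## 3 Minimax estimators attaining the lower bound

The aim of this section is the converse of Proposition 2.1(ii).

**Theorem 3.1** *In Cases I and II, there are estimators $\hat\delta\in\mathcal M$ with $\Delta(\hat\delta)\le(1+o(1))\Lambda$. In Case II they are scale equivariant, that is, $\lambda\hat\delta(\lambda s)=\hat\delta(s)$ for all $\lambda>0$.*

Constants are chosen in the following order: a small $\varepsilon>0$, a large $M\ge1$, and a large $L\ge4M$. Then $\mu$ is taken small, and in particular $M\mu\le\varepsilon/16$. Constants $c_\varepsilon$ and $C_\varepsilon$ may depend on $\varepsilon$, but not on $M$ or $L$. Terms written with $o$ or $O$ may depend on all three. Put

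$$B_j=B-(4\bar n/h+2+j)\varepsilon,\qquad j=0,\dots,8,$$

and take $\varepsilon$ so small that $B_8\ge B/2$ throughout the range of $B$ in (2.4).

### 3.1 Combining a truncated target with an expansion estimator

Fix a smooth non-decreasing function $\psi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Define

$$g_i^0=\psi(s_i/M)\Big\{b_i(s_i)-\frac{m_i}{s_i}\Big\},\qquad g^1=\frac\tau W,\qquad W=\sum_i\tau_i^3s_i.$$

The term $g^0$ moves $\delta^{BU}_i$ all the way to $b_i$ unless $s_i$ is very small. Protecting extreme coordinates in this way is an idea of Efron and Morris (1971) and Stein (1981). The term $g^1$ is a weighted version of the empirical Bayes expansion of Tsukuma and Kubokawa (2009). The Cauchy–Schwarz inequality gives $\sum_i\tau_i/s_i\ge1/W$, so that

$$\mathcal Dg^1\ge\Big(3-4\sum_i\tau_i^4\Big)\Big/W^2\ge2/W^2.\tag{3.1}$$

We switch between the two terms according to a penalized estimate of the saving from $g^0$. Let $q_i=1/(M+s_i)$ and

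$$v_i(s_i)=\mathcal D_ig^0-\varepsilon q_i^2,\qquad u_i(s_i)=v_i(s_i)-\varepsilon\tau_i^3s_i,\qquad U(s)=\sum_iu_i(s_i).$$

With $\phi=\psi(4U/B)$, put

$$g=\phi g^0+(1-\phi)g^1,\qquad\tilde g(s)=t\,g(ts),\qquad\tilde\delta=\delta^{BU}+\tilde g.$$

Wherever $U(ts)\ge B/2$, we have

$$\tilde\delta_i=\{1-\psi(ts_i/M)\}\frac{m_i}{s_i}+\psi(ts_i/M)\,\delta_i^*.\tag{3.2}$$

**Proposition 3.1** *For large $M$ and small $\mu$, $\mathcal D\tilde g\ge0$ everywhere, and $\tilde\delta$ is minimax. Moreover,*

$$\mathcal D\tilde g(s)\ge t^2\{U(ts)-\varepsilon\}\quad\text{wherever }U(ts)\ge B/2.\tag{3.3}$$

**Proof.** The derivative $b_i'$ is $-1/2$ times the posterior variance, and $b_i''$ is $1/4$ times the third central posterior moment. Hence $b_i'\le0$ and $|b_i^{(j)}|\le\tau_i^{j+1}$ for $j\le2$.

Let $p_i=\tau_i+q_i$, so that $p_i\le2/M$. We have $1/s_i\le2q_i$ for $s_i\ge M$, and $1/M\le3q_i$ for $s_i\le2M$. Differentiation therefore gives $|(g_i^0)^{(j)}|\le Cp_i^{j+1}$ for $j\le2$, and so

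$$|v_i|\le Cp_i^2,\qquad|u_i'|\le Cp_i^3.\tag{3.4}$$

In Case II, where $b_i$ is constant, it also gives

$$|s_i(g_i^0)'|\le Cp_i,\qquad|s_iv_i'|\le Cp_i^2.\tag{3.5}$$

Since $b_i\le m_i/s_i$ for $s_i\le2M$,

$$\mathcal D_ig^0=4\psi(s_i/M)\Big(\frac{b_i}{s_i}+b_i'\Big)+\frac4M\psi'(s_i/M)\Big(b_i-\frac{m_i}{s_i}\Big)-(g_i^0)^2\le8\tau_iq_i.$$

Thus $U\le8\|q\|-\varepsilon\|q\|^2-\varepsilon W$. On $\{U\ge0\}$ this implies $\|q\|\le8/\varepsilon$ and $W\le16/\varepsilon^2$. On the same set,

$$1\le\Big(\sum_i\tau_i^3/q_i\Big)\Big(\sum_i\tau_iq_i\Big)\le(W+M\mu)\,\frac8\varepsilon,$$

so that $W\ge\varepsilon/16$. Together with (3.4), these bounds yield

$$\|p\|+\|g^0\|+\|g^1\|\le C_\varepsilon,\qquad\|\nabla U\|\le C_\varepsilon M^{-2}\qquad\text{on }\{U\ge0\}.\tag{3.6}$$

Convexity of the squared norm gives

$$\mathcal Dg\ge\phi\,\mathcal Dg^0+(1-\phi)\,\mathcal Dg^1+4(\nabla\phi)^\top(g^0-g^1).$$

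Since $\mathcal Dg^0\ge U$, it follows from (3.1) and (3.6) that, for large $M$,

$$\mathcal Dg\ge\min(B/4,\ \varepsilon^4/128)-C_\varepsilon M^{-2}\ge c_\varepsilon\qquad\text{on }\{U\ge B/4\}.$$

On $\{U<B/4\}$ we have $g=g^1$, and on $\{U\ge B/2\}$ we have $\mathcal Dg=\mathcal Dg^0\ge U$. This proves both pointwise inequalities in Case I.

In Case II, (3.5) shows that

$$|s^\top\nabla U|\le C\|p\|^2+W\le C_\varepsilon\qquad\text{on }\{U\ge0\}.\tag{3.7}$$

Put $z=ts$. Since $\partial t/\partial s_i=-\tau_it^2/(N-4)$, the chain rule gives

$$\mathcal D\tilde g(s)=t^2\Big[\mathcal Dg(z)-\frac4{N-4}\,\tau^\top(1+z^\top\nabla)g(z)\Big].$$

The function $g^1$ is homogeneous of degree $-1$, so

$$(1+z^\top\nabla)g=\phi\,(1+z^\top\nabla)g^0+(z^\top\nabla\phi)(g^0-g^1).$$

This vector vanishes where $U(z)<B/4$. Elsewhere its norm is at most $C_\varepsilon$, by (3.5)–(3.7). Since $N\ge5\mu^{-2}$, both pointwise inequalities follow for small $\mu$.

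In either case, $\tilde g_i^2+|\partial\tilde g_i/\partial s_i|$ is bounded by a multiple of $t^2+W^{-2}$, which is integrable at every $\eta$. Hence (2.1) applies. ∎

By (3.7), in Case II there is $\omega\in(0,\log2)$, depending only on $\varepsilon$, $\bar n$ and $h$, such that

$$U(s)\ge B/2,\quad|\log\lambda|\le\omega\quad\Longrightarrow\quad U(\lambda s)\ge U(s)-\varepsilon.\tag{3.8}$$

In Case I we set $\omega=1/2$ and use (3.8) only with $\lambda=1$.

### 3.2 Further improvement at the smallest observation

To reach the exact constant, we let one coordinate use up almost the whole saving $B$. That coordinate is estimated by a nearly optimal rule for the problem (2.2).

For each $n\in\{5,\dots,\bar n\}$, choose $e_n\in\mathcal C_n(1)$ with bounded support and $J_n(e_n)\le(1+\varepsilon)\kappa_n$. In this section, let

$$d_i(y)=\sqrt{B_8}\,e_{n_i}(\sqrt{B_8}\,y),\qquad d_i^0(y)=\{1-\psi(y/M)\}\,m_i/y.$$

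Then $d_i\in\mathcal C_{n_i}(B_8)$. Take $M$ so large that every $d_i$ vanishes on $[M,\infty)$.

**Lemma 3.1** *For large $L$, all $i$ and all $\eta>0$,*

$$\rho_{n_i}(d_i,\eta)-\rho_{n_i}(d_i^0,\eta)\le B_7\,P(\chi^2_{n_i}\le\eta L).\tag{3.9}$$

**Proof.** The function $d_i^0(y)-m_i/y=-\psi(y/M)m_i/y$ has nonpositive $\mathcal D$. Hence $\rho_{n_i}(d_i^0,\eta)\ge2\eta^2/(n_i-2)$, and the left side of (3.9) is at most $B_8$.

Choose $x_0$ with $P(\chi^2_{\bar n}\le x_0)\ge1-\varepsilon$. Since $B_7(1-\varepsilon)\ge B_8$, (3.9) holds when $\eta L\ge x_0$.

Now let $L\ge x_0$ and $\eta L<x_0$, so that $\eta<1$. Both rules vanish beyond $2M$, so the left side of (3.9) is at most

$$\eta^{n_i/2}\int_0^{2M}(|d_i|+1)^2w_{n_i}.$$

The right side is at least $c_\varepsilon(\eta L)^{n_i/2}$, which is larger once $L$ is large. ∎

Define the events

$$A_i=\Big\{\min_{j\ne i}t_is_j>L,\ \ \sum_{j\ne i}u_j(t_is_j)\ge B_2\Big\},\qquad F_i=A_i\cap\{t_is_i\le L\}.$$

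The event $A_i$ does not involve $s_i$. The events $F_1,\dots,F_k$ are disjoint, because $s_i$ is the unique smallest observation on $F_i$. The proposed estimator is

$$\hat\delta_i=\tilde\delta_i+I(F_i)\,t_i\{d_i(t_is_i)-d_i^0(t_is_i)\}.\tag{3.10}$$

It is scale equivariant in Case II.

**Proposition 3.2** *For small $\mu$, the estimator $\hat\delta$ is minimax.*

**Proof.** In Case II, $t/t_i=1-\tau_its_i/(N-4)$. From this and (3.4), in both cases and for large $M$,

$$ts_i\le L\ \Longrightarrow\ t/t_i=1-o(1),\qquad\quad y\le L\ \Longrightarrow\ |u_i(y)|\le\varepsilon.\tag{3.11}$$

On $F_i$ we therefore have $U(t_is)\ge B_3$, and then $U(ts)\ge B_4$ by (3.8). Inequality (3.3) gives $\mathcal D\tilde g\ge B_5t^2\ge B_6t_i^2$ on $F_i$. Since the $F_i$ are disjoint and $\mathcal D\tilde g\ge0$ everywhere,

$$R(\delta^{BU},\eta)-R(\tilde\delta,\eta)\ge B_6\sum_iE_\eta[t_i^2I(F_i)]\quad\text{for every }\eta.\tag{3.12}$$

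It remains to show that the modification (3.10) costs no more than this. Write $y_i=t_is_i$. On $F_i$, formula (3.2) gives

$$\tilde\delta_i=t_id_i^0(y_i)+\theta_i,\qquad\hat\delta_i=t_id_i(y_i)+\theta_i,\tag{3.13}$$

where

$$\theta_i=\{\psi(y_i/M)-\psi(ts_i/M)\}\frac{m_i}{s_i}+\psi(ts_i/M)\,\delta_i^*.$$

By (3.11), $|\theta_i|\le o(1)t_i$. If $y_i\le M$, then $\theta_i=0$. If $y_i>M$, then $|d_i(y_i)-d_i^0(y_i)|\le m_i/M$. Hence the cross term $2\theta_it_i\{d_i(y_i)-d_i^0(y_i)\}$ is at most $\varepsilon t_i^2$ on $F_i$, and

$$(\hat\delta_i-\eta_i)^2-(\tilde\delta_i-\eta_i)^2\le I(A_i)\big[\{t_id_i(y_i)-\eta_i\}^2-\{t_id_i^0(y_i)-\eta_i\}^2\big]+\varepsilon t_i^2I(F_i).$$

Here $A_i$ can be written in place of $F_i$ because the square bracket vanishes for $y_i>L$.

Given the other observations, $y_i$ is distributed as $\chi^2_{n_i}/(\eta_i/t_i)$. Applying Lemma 3.1 conditionally, we find that the right side has expectation at most $(B_7+\varepsilon)E_\eta[t_i^2I(F_i)]$. Since $B_7+\varepsilon=B_6$, summing over $i$ and using (3.12) completes the proof. ∎

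### 3.3 Evaluation of the risk

Let $\mathcal G=\{U(s)\ge B_0,\ |\log t|\le\omega/2\}$.

**Lemma 3.2** *For large $M$, $P(\mathcal G^c)=O(\mu^{5\bar n})$.*

**Proof.** By (2.1) and (2.5),

$$E[\mathcal Dg^0]=B-\sum_iE\big[\{1-\psi(s_i/M)\}^2(m_i/s_i-b_i)^2\big]=B-O(\Phi).$$

Also, $E\|q\|^2\le\sum_iE[s_i^{-2}]\le1/3$. Thus $\sum_iE[v_i]\ge B-\varepsilon$ for small $\mu$.

The $v_i$ are independent, and (3.4) gives $|v_i-Ev_i|\le\beta:=C/M^2$. Since $q_i\le\min(1,1/s_i)$ and $9/4<n_i/2$,

$$\sum_iE[v_i^2]\le C\sum_i\big(\tau_i^4+E[s_i^{-9/4}]\big)\le V:=C\mu^{1/4}.$$

For independent centered variables bounded by $\beta$ with total variance at most $V$, the inequality of Bennett (1962) bounds either tail at distance $\varepsilon$ by $\{eV/(\beta\varepsilon)\}^{\varepsilon/\beta}$. Taking $M$ so large that $\varepsilon/\beta\ge20\bar n$, we get

$$P\Big(\sum_iv_i<B-2\varepsilon\Big)=O(\mu^{5\bar n}).$$

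Next, $hW\le\sum_i\tau_i^2\eta_is_i$, so

$$E\exp\{hW/(4\mu^2)\}\le\prod_i\{1-\tau_i^2/(2\mu^2)\}^{-n_i/2}\le\exp\{\bar n/(2\mu^2)\}.$$

Hence $P(W>4\bar n/h)\le\exp\{-\bar n/(2\mu^2)\}$. Outside these two exceptional events, $U=\sum_iv_i-\varepsilon W\ge B_0$.

Finally, in Case II, $1/t\sim\chi_N^2/(N-4)$. Thus $P(|\log t|>\omega/2)$ is exponentially small in $N\ge5\mu^{-2}$. ∎

**Proof of Theorem 3.1.** Split $E(\hat\delta_i-\delta_i^*)^2$ over the events $F_i$, $\mathcal G\setminus F_i$ and $\mathcal G^c\setminus F_i$.

[1] On $F_i$, (3.13) gives $|\hat\delta_i-\delta_i^*|\le t_i\{|d_i(y_i)|+o(1)\}$, with $y_i\le L$. By (2.5), the conditional density of $y_i$ given the other observations is at most $\nu_it_i^{-n_i/2}w_{n_i}$. Since $E[t_i^{2-n_i/2}]=1+o(1)$, the contribution of $F_i$ is at most

$$\nu_i\{J_{n_i}(d_i)+o(1)\}\le\nu_i\big\{(1+\varepsilon)\kappa_{n_i}B_8^{1-n_i/4}+o(1)\big\}.$$

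[2] On $\mathcal G$, (3.8) shows that (3.2) applies. Thus $\tilde\delta_i=\delta_i^*$ unless $ts_i<2M$. If $ts_i<2M$, then $s_i\le4M$ and $|\tilde\delta_i-\delta_i^*|\le m_i/s_i$. In that case (3.11) also gives $t_is_i\le L$ and $|\log t_i|\le\omega$. Hence $U(t_is)\ge B_1$ and $\sum_{j\ne i}u_j(t_is_j)\ge B_2$. The event $F_i$ can then fail only if $s_j\le2L$ for some $j\ne i$. By independence and (2.5), the contribution of $\mathcal G\setminus F_i$ is at most

$$E[m_i^2s_i^{-2}I(s_i\le4M)]\sum_{j\ne i}P(s_j\le2L)=O(\nu_i\Phi)=o(\nu_i).$$

[3] Jensen's inequality with weights $\tau_i^2$ gives $W^{-2}\le\sum_is_i^{-2}$. It follows that, everywhere,

$$\|\tilde\delta-\delta^*\|^2\le C\Big(t^2+\sum_is_i^{-2}\Big).$$

The right side is bounded in $L^{9/8}(P)$, because $s_i^{-2}$ has norm at most $C\tau_i^2$ in that space. By Hölder's inequality, Lemma 3.2 and (2.4), the events $\mathcal G^c\setminus F_i$ contribute $O(\mu^{5\bar n/9})=o(\Phi)$ in total.

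Adding the three parts gives $\Delta(\hat\delta)\le\{1+C\varepsilon+o(1)\}\Lambda$. Since $\varepsilon$ is arbitrary, the theorem follows from Proposition 3.2. ∎

Parts [2] and [3] also show that $\Delta(\tilde\delta)=O(\Lambda)$. Thus the optimal order is already attained under the condition $\mathcal Dg\ge0$ of Tsukuma and Kubokawa (2009), although no expansion estimator attains it.

## 4 The price of minimaxity

We now allow any $\tau\in(0,\infty)^k$ and put $\mu=\max_i\tau_i/\|\tau\|$. Rescaling reduces each statement below to the case $\|\tau\|=1$. The assumption $5\le n_i\le\bar n$ remains in force, with $\bar n$ fixed.

**Theorem 4.1** *Fix $h\in(0,1]$. Suppose that the $\eta_i$ are independent under $\Pi$ and that $h\tau_i\le\eta_i\le\tau_i$. Let $B=r(\Pi,\delta^{BU})-r(\Pi,\delta^\Pi)$. Then, uniformly as $\mu\to0$,*

$$\inf_{\delta\in\mathcal M}r(\Pi,\delta)=r(\Pi,\delta^\Pi)+(1+o(1))\sum_{i=1}^k\kappa_{n_i}B^{1-n_i/4}E[\eta_i^{n_i/2}].$$

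**Proof.** In Case I, $r(\Pi,\delta)-r(\Pi,\delta^\Pi)=\Delta(\delta)$. Apply Proposition 2.1(ii) and Theorem 3.1. ∎

For an i.i.d. prior and $n_i=n$, we have $B=kD$, which gives (1.2). For a point mass, the theorem gives the least risk at that point. The order of this least risk is the same without any condition on $\mu$, as claimed in (1.1).

**Theorem 4.2** *There is a constant $C$, depending only on $\bar n$, such that for every $k$ and every $\eta\in(0,\infty)^k$,*

$$\sum_{i=1}^k\Big(\frac{\eta_i}{12\|\eta\|}\Big)^{n_i/2}\le\inf_{\delta\in\mathcal M}\frac{R(\delta,\eta)}{\|\eta\|^2}\le C\sum_{i=1}^k\Big(\frac{\eta_i}{\|\eta\|}\Big)^{n_i/2}.$$

**Proof.** Take $\tau=\eta$ with $\|\tau\|=1$. The lower bound is Proposition 2.1(i). If $\mu$ is below a suitable $\mu_0(\bar n)$, the upper bound follows from Theorem 4.1 with $h=1$ and from (2.4). Otherwise the last sum is at least $\mu_0^{\bar n/2}$, and $\delta^{BU}$ itself suffices. ∎

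We next consider the case where only the ratios of the precisions are specified. The pooled estimator $\delta^P=(N-4)\tau/\tau^\top s$ has risk $2\lambda^2\|\tau\|^2/(N-2)$ at $\eta=\lambda\tau$.

**Theorem 4.3** *Let $B=R(\delta^{BU},\tau)$. Then, uniformly as $\mu\to0$,*

$$\inf_{\delta\in\mathcal M}\,\sup_{\lambda>0}\frac{R(\delta,\lambda\tau)}{\lambda^2}=\frac{2\|\tau\|^2}{N-2}+(1+o(1))\sum_{i=1}^k\kappa_{n_i}B^{1-n_i/4}\tau_i^{n_i/2}.$$

*The same formula holds if the infimum is restricted to scale equivariant estimators.*

**Proof.** Let $\|\tau\|=1$, $S=\tau^\top s$ and $\delta\in\mathcal M$. Define

$$H(\lambda)=\lambda^{-2}E_{\lambda\tau}\big[\tau^\top(\delta-\delta^P)/S\big].$$

By minimaxity and the Cauchy–Schwarz inequality, $H$ is bounded. The score for $\lambda$ in this exponential family is $N/(2\lambda)-S/2$, so

$$2\lambda H'(\lambda)=\lambda^{-2}E_{\lambda\tau}\big[(\delta^P-\lambda\tau)^\top(\delta-\delta^P)\big].$$

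Expanding the loss around $\delta^P$ therefore gives

$$\frac{R(\delta,\lambda\tau)}{\lambda^2}=\frac2{N-2}+\Delta(\delta^\lambda)+4\lambda H'(\lambda),$$

where $\delta^\lambda(s)=\lambda^{-1}\delta(s/\lambda)$ belongs to $\mathcal M$ and $\Delta$ refers to Case II.

Since $H$ is bounded on $(0,\infty)$, we have $\sup_\lambda\lambda H'(\lambda)\ge0$. Proposition 2.1(ii), which holds uniformly over the $\delta^\lambda$, now gives the lower bound. For the equivariant estimator $\hat\delta$, the function $H$ is constant and $\hat\delta^\lambda=\hat\delta$. Theorem 3.1 then gives the upper bound. ∎

Taking $\tau=\mathbf 1_k$ and using Lemma 2.1(iii), we obtain the threshold for pooling.

**Corollary 4.1** *Let $n_1=\dots=n_k=n\ge5$ be fixed, and let $\delta^P=\{(kn-4)/\sum_is_i\}\mathbf 1_k$. As $k\to\infty$,*

$$\inf_{\delta\in\mathcal M}\,\sup_{\lambda>0}\frac{R(\delta,\lambda\mathbf 1_k)}{R(\delta^P,\lambda\mathbf 1_k)}=1+(1+o(1))\,\frac n2\Big(\frac{n-2}2\Big)^{n/4-1}\kappa_n\,k^{2-n/4}.$$

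*The limit is $1$ for $n\ge9$, it is $1+12\kappa_8\ge31/27$ for $n=8$, and it is infinite for $n=5,6,7$.*

The estimator (3.10) is exactly minimax once $\mu$ is below a threshold determined by the constants of Section 3. We have not tried to make that threshold numerically useful, and we have no closed form for $\kappa_n$.
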